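# A Short Proof of the Entropy Bound for Myopic Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract**

An assistant that cannot see its user's goal will sometimes offer the wrong help. For helper action MDPs (HAMDPs), Fern, Natarajan, Judah, and Tadepalli (2014) proved that the expected regret of a myopic assistant is at most the entropy of the goal distribution. We give a simpler proof, in which the case analysis and set estimates of the original are replaced by one observation: two majorities intersect. The proof covers every HAMDP, bounds the regret of each individual episode, and allows an incorrect prior. We also show that the constant in the bound cannot be improved for this assistant, whereas using the exact posterior halves it. This settles the gap between the upper and lower bounds that was left open in that work.

## 1. Introduction

Many interactive assistants work by guessing their user's next step and offering to make it easier. Helper action MDPs model this situation for a user who has a hidden goal, takes any offer that serves it, and ignores the others (Fern & Tadepalli, 2010; Fern et al., 2014). Optimal assistance in this model is PSPACE-hard. The main result of Fern et al. (2014, Theorem 3) is that a myopic policy nevertheless has expected regret at most the entropy of the goal distribution, whatever the horizon.

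Our main contribution is a simpler proof of that theorem. As with the classical halving algorithm, the bound follows once we know that each misprediction eliminates at least half of the remaining probability mass. The obstacle is that a goal may find several actions acceptable, so the sets of goals that favor different actions overlap. The existing proof handles this with two cases and a different estimate in each. We look instead at the rounds in which more than half of the mass *survives*. In such a round the survivors form a majority, and so do the goals that favor the offer. Some goal belongs to both, which means that the offer was accepted.

A second contribution, on which the proof does not depend, is to determine the best constants. The entropy bound is tight for the original policy, and a myopic policy based on the exact posterior achieves half the entropy, matching the known lower bound.

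Section 2 describes the model and Section 3 gives the proof. Section 4 treats tightness. We end with a comparison to earlier arguments and a summary.

## 2. Helper Action MDPs

A HAMDP has a set of world states, a finite set of goals $G$, and a finite set of agent actions. For each state $s$ and goal $g$ there is a nonempty set $\Pi(s,g)$ of *acceptable* actions. An episode starts with a random state $s_0$ and an independent goal $g\sim I_G$, which stays fixed and is hidden from the assistant. Each round $t=1,\dots,m$ has three steps.[^1]

- The assistant *offers* an action $a_t$, that is, it executes the helper action for $a_t$.
- The agent *plays* an action $b_t$. If $a_t\in\Pi(s_{t-1},g)$, then $b_t=a_t$. Otherwise $b_t$ is drawn from a distribution $P(s_{t-1},g)$ on $\Pi(s_{t-1},g)$.
- The state $s_t$ is drawn from a distribution that may depend on $s_{t-1}$, $b_t$, and $g$.

The assistant observes all states and actions. The offer is *accepted* if $b_t=a_t$, and otherwise the round is a *misprediction*. Each accepted offer earns a reward of 1, and an assistant who knew $g$ would earn it in every round. The *regret* of an episode is therefore its number of mispredictions, which we denote by $N$.

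Let $C_t$ be the set of goals *consistent* with the first $t$ rounds, meaning those under which the observed plays and transitions have positive probability, given the offers.[^2] Then $C_0\supseteq C_1\supseteq\dots\supseteq C_m$, and all of these sets contain the true goal. We say that a goal $g'$ *backs* an action in round $t$ if the action lies in $\Pi(s_{t-1},g')$. In this language, the rule followed by the agent reads:

- **Competence:** Every goal in $C_t$ backs the played action $b_t$.
- **Compliance:** If some goal in $C_t$ backs the offer $a_t$, then the offer was accepted.

Logarithms are to base 2, and $\mathcal H$ denotes entropy. For a distribution $w$ on $G$, we call $w(X)=\sum_{g\in X}w(g)$ the *weight* of a set $X$ of goals.

[^1]: An episode that ends early can be padded with rounds in an absorbing state where every action is acceptable.

[^2]: One may also delete the goals with $I_G(g)=0$ from every $C_t$. The proofs are the same under either convention.

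## 3. Myopic Heuristic Analysis

In round $t$, the *myopic policy relative to $w$* offers an action whose backers in $C_{t-1}$ have the largest weight, with ties broken arbitrarily. For $w=I_G$ this is the *coarsened posterior heuristic* of Fern et al. (2014).

**Theorem 1.** *In any HAMDP, the myopic policy relative to $w$ makes at most $\log(1/w(g))$ mispredictions in every episode with goal $g$. In particular, the coarsened posterior heuristic has expected regret at most $\mathcal H(I_G)$.*

*Proof.* Call a subset of $C_{t-1}$ a *majority* if it carries more than half the weight of $C_{t-1}$, and suppose that $C_t$ is a majority. By competence, a majority backs the played action. The offer has the largest backing, so a majority backs it too. Two majorities intersect, so some goal in $C_t$ backs the offer, and by compliance the offer was accepted.

Each misprediction therefore leaves at most half the weight, and
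$$w(g)\le w(C_m)\le 2^{-N}.$$
This is the first claim. The second follows by taking $w=I_G$ and averaging over $g\sim I_G$. □

The proof uses very little about the policy. It applies unchanged to any assistant that offers an action backed by a majority whenever one exists, no matter what it does in the other rounds.

### 3.1 Approximate Goal Distributions

Since $w$ was arbitrary, we also obtain the guarantees for an assistant that does not know $I_G$ (Fern et al., 2014, Theorems 5 and 6).

**Corollary 1.** *The myopic policy relative to $w$ has expected regret at most $\mathcal H(I_G)+\mathrm{KL}(I_G\,\|\,w)$. For uniform $w$, its regret is at most $\log|G|$ in every episode.*

*Proof.* The average of $\log(1/w(g))$ over $g\sim I_G$ is $\mathcal H(I_G)+\mathrm{KL}(I_G\,\|\,w)$. For uniform $w$ we have $\log(1/w(g))=\log|G|$. □

### 3.2 The Role of the Assumptions

The proof invokes competence once and compliance once, and neither can be dropped.

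To see that competence is needed, take $k$ equally likely goals and horizon $k$. Suppose that goal $i$ accepts only action $i$ and answers every other offer with the same dummy action. The assistant can only try the goals one at a time, so it makes at least $(k-1)/2$ mispredictions on average, while the entropy is $\log k$.

To see that compliance is needed, take a single goal with two acceptable actions, and let the agent choose between them by a fair coin regardless of the offer. There are $m/2$ mispredictions on average, while the entropy is 0.

## 4. Tightness of the Bound

Fern et al. (2014, Theorem 4) give a lower bound that amounts to the following example. The goal is a uniformly random string in $\{0,1\}^d$, the state is a round counter, and the only acceptable action in round $i\le d$ is the bit $g_i$. Every assistant errs with probability $1/2$ in each round, so its expected regret is $d/2=\mathcal H(I_G)/2$. They leave open the factor of two between this and Theorem 1. We show that both constants are correct, one for the heuristic and the other for the best assistant.

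### 4.1 The Coarsened Posterior

The heuristic ignores evidence that makes a goal unlikely without ruling it out. This can cause it to err in almost every round.

**Theorem 2.** *For every integer $d\ge1$ there are HAMDPs in which $\mathcal H(I_G)$ and the expected regret of the coarsened posterior heuristic are both arbitrarily close to $d$, however ties are broken.*

*Proof.* Fix $0<\epsilon<1$. The actions are 0 and 1, and the horizon is $d+1$. The goal is a string in $\{0,1,*\}^d$ with independent coordinates. Each coordinate is $*$ with probability $\epsilon$ and is otherwise a fair bit. Thus $\mathcal H(I_G)\to d$ as $\epsilon\to0$.

In the initial state, all goals accept only action 0. The next state is $(z,1)$, where $z\in\{0,1\}^d$ is a hint whose coordinates are independent given $g$. If $g_i$ is a bit, then $z_i=g_i$ with probability $1-\epsilon$. If $g_i=*$, then $z_i$ is a fair bit. In state $(z,i)$ with $i\le d$, the only acceptable action is $g_i$ when $g_i$ is a bit, and $1-z_i$ when $g_i=*$. The next state is $(z,i+1)$.

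Every hint is possible under every goal, so on arrival at $(z,i)$ consistency constrains only $g_1,\dots,g_{i-1}$. By independence, the backers of $1-z_i$ carry a fraction $(1+\epsilon)/2$ of the consistent weight, and the backers of $z_i$ carry the rest. The heuristic therefore offers $1-z_i$. This is a misprediction exactly when $g_i=z_i$, which has probability $(1-\epsilon)^2$. The expected regret is $d(1-\epsilon)^2$, which tends to $d$. □

### 4.2 The Exact Posterior

The *exact posterior heuristic* offers an action whose backers have the largest conditional probability given the history.

**Theorem 3.** *In any HAMDP, the exact posterior heuristic has expected regret at most $\mathcal H(I_G)/2$.*

*Proof.* We show that the expected drop in posterior entropy in a round is at least twice the probability of a misprediction. Condition on the history before the round, and let $\beta$ be the posterior. Let $p>0$ be the probability under $\beta$ that the goal backs the offer, so that a misprediction has probability $1-p$. Let $\beta'$ be the posterior after the round, and let $K$ be its support.

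By competence, all goals in $K$ back the played action, so $\beta(K)\le p$ by the choice of the offer. After a misprediction, compliance also gives $\beta(K)\le1-p$. Jensen's inequality gives
$$\mathrm{KL}(\beta'\,\|\,\beta)=-\sum_{g\in K}\beta'(g)\log\frac{\beta(g)}{\beta'(g)}\ge\log\frac1{\beta(K)}.$$
Since $E[\beta']=\beta$, it follows that
$$\mathcal H(\beta)-E[\mathcal H(\beta')]=E[\mathrm{KL}(\beta'\,\|\,\beta)]\ge p\log\frac1p+(1-p)\log\frac1{\min(p,1-p)},$$
where the last term is read as 0 when $p=1$.

The right side is at least $2(1-p)$. For $p\ge1/2$ it is the binary entropy function, which is concave and agrees with $2(1-p)$ at $p=1/2$ and $p=1$. For $p\le1/2$ it equals $1+\log(1/(2p))\ge1+(1-2p)$, because $\log(1/x)\ge1-x$ on $(0,1]$.

Taking expectations and summing over the rounds, the entropies telescope, and we obtain $2E[N]\le\mathcal H(I_G)$. □

Together with the example at the start of this section, this shows that the largest possible optimal expected regret among HAMDPs with $2^d$ goals is exactly $d/2$.[^3]

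[^3]: Theorem 7 of Fern et al. (2014) states that the coarsened heuristic is optimal for deterministic agents. Its proof treats the coarsened posterior as exact, which is valid for such agents when transitions do not depend on the goal. The agent in our Theorem 2 is deterministic, so some assumption of this kind is needed.

## 5. Discussion and Related Work

The entropy bound is due to Fern and Tadepalli (2010) and Fern et al. (2014), and theirs is the only earlier proof of it that we know. Their argument also yields the bound for individual episodes. It starts from a misprediction and compares the backers of the offer with the backers of the played action. If the former carry less than half the weight, it bounds the survivors by the latter. Otherwise it bounds the survivors by a set difference. Our proof needs neither the case distinction nor these two estimates, and the overlap between the two sets of backers never comes up.

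The simplification lies in that step, which is the substance of the original proof. The closing count of halvings is common to both proofs and is classical (Barzdin & Freivalds, 1972; Littlestone, 1988), as is its weighted form (Littlestone & Warmuth, 1994). The classical theorem does not cover HAMDPs, because each hypothesis there votes for exactly one label. The fact that weighted majorities intersect is also a standard tool, familiar from quorum systems (Gifford, 1979). Our contribution is to notice that it makes the case of many acceptable actions as easy as the case of one.

Prediction with several correct answers has recently been studied in its own right. Joshi, Li, Bhandari, Kasiviswanathan, Ma, and Srebro (2025) obtain a logarithmic mistake bound for a learner that is not told when it errs. Majority voting over consistent hypotheses does not achieve such a bound in their setting, so they use a different learner that reweights the hypotheses. Pour, Mansouri, and Ben-David (2026) characterize optimal mistake bounds by tree dimensions, including for a model with known mistakes that is close to the HAMDP. Their learners compute these dimensions, and their logarithmic bound for finite classes is deduced from that of Joshi et al. These guarantees concern other policies, and Theorem 1 requires neither reweighting nor trees.

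The proof of Theorem 3 adapts the comparison between error probability and information gain used by Haussler, Kearns, and Schapire (1994) for binary prediction. The underlying inequality between error and entropy appears in the work of Hellman and Raviv (1970). For experts that each name a single label, the analogous rate of $\frac12\log n$ with $n$ experts is known (see Brânzei & Peres, 2018). The additional point in a HAMDP is that the agent may randomize, so the entropy of its action need not be information about its goal. This is why we bound the information gain through the support of the posterior.

## 6. Summary and Future Work

We proved the entropy bound for myopic assistance from the fact that two majorities intersect. We also showed that its constant is optimal for the coarsened posterior heuristic, and that the exact posterior attains the best possible constant of $1/2$. The exact posterior requires the agent's action probabilities and the transition probabilities, while the coarsened one needs only their supports and the acceptable sets. It would be useful to have a simple randomized assistant that attains the smaller constant from this weaker information.

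## References

Barzdin, J. M., & Freivalds, R. V. (1972). On the prediction of general recursive functions. *Soviet Mathematics Doklady*, *13*, 1224–1228.

Brânzei, S., & Peres, Y. (2018). Online learning with an almost perfect expert. arXiv:1807.11169.

Fern, A., Natarajan, S., Judah, K., & Tadepalli, P. (2014). A decision-theoretic model of assistance. *Journal of Artificial Intelligence Research*, *50*.

Fern, A., & Tadepalli, P. (2010). A computational decision theory for interactive assistants. In *Advances in Neural Information Processing Systems 23*, pp. 577–585.

Gifford, D. K. (1979). Weighted voting for replicated data. In *Proceedings of the Seventh ACM Symposium on Operating Systems Principles*, pp. 150–162.

Haussler, D., Kearns, M., & Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, *14*, 83–113.

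Hellman, M. E., & Raviv, J. (1970). Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, *16*(4), 368–372.

Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S. P., Ma, C., & Srebro, N. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*(4), 285–318.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, *108*(2), 212–261.

Pour, A. F., Mansouri, F., & Ben-David, S. (2026). Learning with multiple correct answers: Regret bounds under different feedback models. arXiv:2602.09402.
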